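\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\co}{co}

\title{Critical Dimensions of Lifelines in Exit-Time\\ Differential Games with Simple Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies how thin a lifeline can be and still affect the value of a zero-sum differential game with exit time. We consider state-independent dynamics in $\R^{n+1}$, $n\ge2$, satisfying the Isaacs condition. The last coordinate decreases at unit speed, the target is the lower half-space, and the lifeline is an arbitrary compact set above it. The critical dimension of the game is the infimum of the Hausdorff dimensions of the lifelines that make the value infinite somewhere in the game domain.

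We prove that the critical dimension belongs to $\{0\}\cup[1,s_n]\cup\{n\}$. Here $s_n\in(n-1/n,n)$ is the infimal residual dimension of packings of $\R^n$ by homothetic simplices. Conversely, every number in this set is the critical dimension of a game, with the possible exception of the interval $(\log_23,2)$ when $n\geq3$. For $n=2$ the description is complete. For lifelines lying in a horizontal hyperplane, non-integer critical dimensions occur on an open set of games.
\end{abstract}

\section{Introduction}

We consider the differential game with exit time studied by Kolpakova~\cite{Kol}. Its data are
\begin{itemize}
\item a target set $M_1$ and a lifeline $M_2$ at a positive distance from each other;
\item a system controlled by a minimizing first player and a maximizing second player;
\item a payoff that equals $+\infty$ if the motion stops on the lifeline.
\end{itemize}
The value is defined by replacing both sets with their $\varepsilon$-neighbourhoods and letting $\varepsilon\to0$. This definition makes sense for every closed lifeline, however thin. How large must the lifeline be for the second player to make use of it?

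We study this question for simple motions
\[
\dot y=f(p,q)\in\R^n,\qquad \dot z=-1,
\]
with the target $\{z\le0\}$. The \emph{critical dimension} $D$ is the infimum of the Hausdorff dimensions of the compact lifelines that make the value infinite at some point of the game domain. If the first player controls $k$ coordinates of $y$ and the others are frozen, then $D=k$. The interaction of two players produces non-integer values, although the dynamics does not depend on the state. Our main result, Theorem~\ref{th:main}, says that
\[
D\in\{0\}\cup[1,s_n]\cup\{n\}
\]
for a packing constant $s_n<n$, and that all these values occur, except possibly those in $(\log_23,2)$ when $n\ge3$. For a three-dimensional state, the critical dimensions are exactly $0$, $2$ and the numbers in $[1,\log_23]$.

Three lines of earlier work are related to this result.

The first one deals with games with a given lifeline. They go back to Isaacs~\cite{Isaacs} and Petrosjan~\cite{Petrosjan}. Munts and Kumkov~\cite{MK} and Kolpakova~\cite{Kol} related the value to the minimax solution~\cite{Subbotin} of a Dirichlet problem. We fix the dynamics and vary the lifeline. No solution of the Dirichlet problem is needed.

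The second one concerns evasion and invariance. Pontryagin and Mishchenko~\cite{PM} gave conditions for evasion from a linear subspace. For general closed sets there are the criteria of Blackwell~\cite{Blackwell}, Krasovskii and Subbotin~\cite{KS}, and Cardaliaguet~\cite{Card}. They tell whether a player can keep the state near a given set, and we use them as tools.

The third one concerns residual sets of packings. Eggleston~\cite{Egg} proved that the Sierpi\'nski packing of a triangle by oppositely oriented triangles has the least residual dimension. The value $s_2=\log_23$ is due to him. Packings by balls and other convex bodies were studied in~\cite{Larman,Megeney}. We show that packings by simplices govern the upper gap for $D$ in every dimension. This gap is reminiscent of Bourgain's theorem on the dimension of harmonic measure~\cite{Bourgain}.

The main difficulty is to obtain the intermediate values. We introduce an explicit one-parameter family of games and prove that its critical dimension passes through the whole interval $(n-1,s_n]$. The key step converts invariant sets that are thin at a single scale into one invariant set that is thin at all scales.

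Sections~\ref{s2} and~\ref{s3} describe the game and its value. Section~\ref{s4} gives bounds for the critical dimension in terms of the Hamiltonian. The one-parameter family is examined in Section~\ref{s5}, and the main result is proved in Section~\ref{s6}.

\section{Problem setting}\label{s2}

The state is $x=(y,z)\in\R^n\times\R$, and
\begin{equation}\label{dyn}
\dot y(t)=f(p(t),q(t)),\qquad \dot z(t)=-1,\qquad p(t)\in P,\quad q(t)\in Q.
\end{equation}
The target is $M_1=\{z\le0\}$. The lifeline $M_2$ is a compact subset of $\{z>0\}$, with no assumption on its boundary. The game domain is $G=\R^{n+1}\setminus(M_1\cup M_2)$. If $\tau$ is the exit time from $G$, the payoff is
\[
\int_0^\tau g(x(t))\,dt+\sigma(x(\tau)).
\]
Throughout the paper the following conditions hold.
\begin{description}
\item[A1] The sets $P,Q$ are compact and $f$ is continuous.
\item[A2] For every $\xi\in\R^n$,
\[
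h(\xi):=\min_{p\in P}\max_{q\in Q}\langle\xi,f(p,q)\rangle=\max_{q\in Q}\min_{p\in P}\langle\xi,f(p,q)\rangle .
\]
\item[A3] The function $g$ is Lipschitz and $\inf g>0$. The function $\sigma$ is nonnegative, bounded and Lipschitz on $\partial M_1$, and equals $+\infty$ on $M_2$.
\end{description}
We put
\[
H(\xi,\zeta)=h(\xi)-\zeta,\qquad F(p)=\co f(p,Q),\qquad m=1+\max\|f\|.
\]
The symbols $\dim$, $\mathcal H^k$ and $\vol$ denote Hausdorff dimension, Hausdorff measure and Lebesgue measure. We write $A^c$ for the complement of $A$, $A^\varepsilon$ for its closed $\varepsilon$-neighbourhood, and $B(y,r)$ for an open ball.

\section{Feedback strategies and value function}\label{s3}

We use the formalization of~\cite{KS,Kol}. Feedback strategies are arbitrary functions $U(x)\in P$ and $V(x)\in Q$. Given a partition $\Delta=\{t_i\}$ of the time axis, a player evaluates the strategy at $x(t_i)$ and keeps this control on $[t_i,t_{i+1})$. The opponent uses any measurable control.

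In the $\varepsilon$-game the motion stops on $M_1^\varepsilon\cup M_2^\varepsilon$. The exit cost is $+\infty$ on $M_2^\varepsilon$, and is given by a fixed bounded Lipschitz extension of $\sigma|_{\partial M_1}$ elsewhere. Denoting the resulting payoff by $J^\varepsilon$, we set
\[
J_1^0(x_0)=\limsup_{\varepsilon\to0}\ \inf_U\limsup_{\diam\Delta\to0}\ \sup_{q(\cdot)}J^\varepsilon,\qquad
J_2^0(x_0)=\liminf_{\varepsilon\to0}\ \sup_V\liminf_{\diam\Delta\to0}\ \inf_{p(\cdot)}J^\varepsilon .
\]
If these numbers agree, their common value is $\Val(x_0)$.

In~\eqref{dyn} the coordinate $z$ is a clock. Hence the alternative theorem for positional games takes the following form.

\begin{theorem}[Krasovskii and Subbotin~\cite{KS}]\label{th:alt}
There is a largest closed set $\mathcal B$ with the following property: for all $x\in\mathcal B$ and $p\in P$, some solution of $\dot y\in F(p)$, $\dot z=-1$ starting at $x$ reaches $M_2$ without leaving $\mathcal B$.

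If $x_0\in G\cap\mathcal B$, the second player has a feedback that, for every $\varepsilon>0$, brings all motions with sufficiently fine partitions to $M_2^\varepsilon$. If $x_0\in G\setminus\mathcal B$, the first player has a feedback that, for some $\varepsilon>0$, keeps all motions with sufficiently fine partitions outside $M_2^\varepsilon$ until $z=0$.
\end{theorem}

Thus $\Val=+\infty$ on $G\cap\mathcal B$ and $J_1^0<+\infty$ on $G\setminus\mathcal B$, whatever $g$ and $\sigma$ are. In the time-optimal game, $\Val(y,z)=z$ on $G\setminus\mathcal B$, exactly as if there were no lifeline.

\begin{definition}
A lifeline is \emph{essential} if $\Val(x_0)=+\infty$ for some $x_0\in G$. The \emph{critical dimension} $D$ is the infimum of $\dim M_2$ over all essential lifelines. The number $D_{\rm flat}\ge D$ is the same infimum over the essential lifelines contained in a hyperplane $z=\mathrm{const}$.
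\end{definition}

A vector $\nu$ is a \emph{proximal normal} to a closed set $A$ at $x$ if, for some $t>0$, the point $x$ is a nearest point of $A$ to $x+t\nu$. For a convex compact set $K$, we call $A$ \emph{viable} for $K$ if every point of $A$ is the start of a solution of $\dot x\in K$ that stays in $A$. By the viability theorem~\cite[Ch.~4, Theorem~2.10]{CLSW}, this holds if and only if
\begin{equation}\label{viab}
\min_{v\in K}\langle\nu,v\rangle\le0\quad\text{for every proximal normal $\nu$ to $A$.}
\end{equation}
We also need the extremal shift rule of~\cite{KS}.

\begin{lemma}\label{l:shift}
Let $E\subset A\subset\R^{n+1}$ be closed sets, $x_0\in A$, and $T,\varepsilon>0$.
\begin{enumerate}
\item If $H(\nu)\le0$ for all proximal normals to $A$, the first player has a feedback that keeps the motions with fine partitions in $A^\varepsilon$ up to time $T$.
\item If $H(-\nu)\ge0$ for all proximal normals at points of $A\setminus E$, the second player has a feedback that keeps the motions with fine partitions in $A^\varepsilon$ up to time $T$ or until they enter $E^\varepsilon$.
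\end{enumerate}
\end{lemma}

\begin{proof}
At time $t_i$ the player finds a point $a\in A$ nearest to $x(t_i)$ and chooses a control for which $\langle x(t_i)-a,\dot x\rangle\le0$ against every control of the opponent. The second player can do so whenever $a\notin E$. During this step $\dist^2(x(t),A)$ increases by at most $m^2(t_{i+1}-t_i)^2$. For a fine partition, the sum of these increments is less than $\varepsilon^2$. At the first step with $a\in E$ we have $x(t_i)\in E^\varepsilon$.
\end{proof}

\begin{lemma}\label{l:hold}
Let $W\subset\R^n$ be nonempty and closed, and let $v\in\R^n$. Suppose that $h(\xi)\ge\langle\xi,v\rangle$ whenever $-\xi$ is a proximal normal to $W$. Then $D_{\rm flat}\le\dim W$.
\end{lemma}

\begin{proof}
The proximal normals to $A=\{(y,z):y+zv\in W\}$ have the form $-(\xi,\langle\xi,v\rangle)$ with $\xi$ as above. So the second player can keep the state near $A$. Take $x_0\in A$ with $z_0=2$. The lifeline $\{x\in A:z=1,\ \|x-x_0\|\le m+1\}$ gives $\Val(x_0)=+\infty$.
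\end{proof}

\section{Bounds for the critical dimension}\label{s4}

Consider a family of pairwise disjoint open sets, each a translated and positively dilated copy of a fixed simplex in $\R^n$. The complement of their union is the \emph{residual set} of this packing. Let $s_n$ be the infimum of the dimensions of such residual sets. It does not depend on the simplex, and $s_1=0$.

We use Marstrand's slicing theorem in the following form~\cite[2.10.25]{Federer}. If the fibres of a closed set $E\subset\R^k\times\R^l$ over a nonempty set of dimension at least $\alpha$ are nonempty and have dimension at least $\beta$, then $\dim E\ge\alpha+\beta$. A hyperplane parallel to a facet cuts a packing by $n$-simplices in a packing by $(n-1)$-simplices. Hence, as in~\cite{Larman},
\begin{equation}\label{slice}
s_n\ge s_{n-1}+1.
\end{equation}

The constant velocities that the players can enforce form the convex sets
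\[
Z_1=\{v:h(\xi)\le\langle\xi,v\rangle\ \ \forall\xi\},\qquad
Z_2=\{v:h(\xi)\ge\langle\xi,v\rangle\ \ \forall\xi\}.
\]

\begin{proposition}\label{p:bounds}
Let $n\ge1$.
\begin{enumerate}
\item If $Z_2\ne\varnothing$, then $D=D_{\rm flat}=0$.
\item If $Z_2=\varnothing$, then no lifeline with $\mathcal H^1(M_2)=0$ is essential. In particular, $D\ge1$.
\item If $Z_1$ has nonempty interior, then $D=D_{\rm flat}=n$.
\item If $Z_1$ has empty interior, then $D_{\rm flat}\le s_n$.
\item If $Z_1=\varnothing$, then $D\le n-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Apply Lemma~\ref{l:hold} with $W=\{0\}$ and $v\in Z_2$.

2. We adapt the merging of rectangles used in bootstrap percolation~\cite{AL}. The convex hull of the cone $\{H\le0\}$ is $\R^{n+1}$. Otherwise some $(v,w)\ne0$ would satisfy $\langle v,\xi\rangle+w\zeta\le0$ whenever $\zeta\ge h(\xi)$, which forces $w<0$ and $v/|w|\in Z_2$. Hence this cone contains vectors $\nu_1,\dots,\nu_r$ that span $\R^{n+1}$ and sum to zero.

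Consider the nonempty open polytopes
\[
C(c)=\{x:\langle\nu_i,x\rangle+c_i>0,\ i=1,\dots,r\},
\]
and call $\sum c_i$ the size of $C(c)$. At each point of $C(c)$ the positive numbers $\langle\nu_i,x\rangle+c_i$ sum to the size. This has two consequences. The diameter is at most a constant times the size. Also, if $C(c)$ meets $C(c')$, then the polytope $C(\max(c,c'))$, which contains both, has size at most the sum of their sizes.

Let $x_0\in G$. As $\mathcal H^1(M_2)=0$, we can cover $M_2$ by finitely many such polytopes, each meeting $M_2$, of arbitrarily small total size. Merge intersecting pairs until the polytopes are disjoint. If the total size is small enough, the complement $A$ of their union contains $x_0$. An open ball that misses $A$ lies in one polytope, so every proximal normal to $A$ is a nonnegative multiple of some $\nu_i$. Since $\dist(A,M_2)>0$, Lemma~\ref{l:shift} gives $J_1^0(x_0)<+\infty$.

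3. Let $\mathcal H^n(M_2)=0$ and $x_0\in G$. The map $(y,z)\mapsto(y-y_0)/(z_0-z)$ is locally Lipschitz on $\{z<z_0\}$, so it sends $M_2\cap\{z<z_0\}$ to a null set. Choose $v\in Z_1$ outside this set. The ray $\{x_0+t(v,-1):t\ge0\}$ misses $M_2$, and its proximal normals satisfy $\zeta\ge\langle\xi,v\rangle\ge h(\xi)$. By Lemma~\ref{l:shift}, $M_2$ is not essential. The inequality $D_{\rm flat}\le n$ is Lemma~\ref{l:hold} with $W=\R^n$.

4. Let $v$ be a minimizer in
\[
\mu=\min_{v\in\R^n}\max_{\|\xi\|=1}\bigl(h(\xi)-\langle\xi,v\rangle\bigr).
\]
As $Z_1$ has empty interior, $\mu\ge0$. By minimality, the origin lies in the convex hull of the maximizing vectors $\xi$. Choose a minimal collection $\xi_0,\dots,\xi_k$ of them with this property. These vectors span a $k$-dimensional space $Y$, $k\ge1$, and are the outer facet normals of a simplex in $Y$.

If $W_0$ is the residual set of a packing of $Y$ by copies of this simplex, then Lemma~\ref{l:hold} applies to $W_0+Y^\perp$. Together with~\eqref{slice}, this gives $D_{\rm flat}\le s_k+n-k\le s_n$.

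5. Now $\mu>0$. Let $w$ run over a lattice in $Y$ with covering radius less than $\mu$. The open polyhedra
\[
\{(y,z):\langle\xi_i,y+zv-w\rangle<\mu(2-z),\ i=0,\dots,k\}
\]
form a locally finite family. The complement $A$ of their union lies between $\{z\ge2\}$ and $\{z\ge1\}$. Their outer facet normals are $(\xi_i,h(\xi_i))$. The function $H$ vanishes on these vectors, and no two of them are opposite, since $\mu>0$.

Let $E$ consist of the points of $A$ that lie on two nonparallel facets. It is closed and $\dim E\le n-1$. Near a point of $\partial A\setminus E$ the set $A$ is a half-space, so the second part of Lemma~\ref{l:shift} applies. A motion starting at height $3$ leaves $A^\varepsilon$ before it reaches $M_1^\varepsilon$, if $\varepsilon$ is small. Thus the second player brings it to $E^\varepsilon$, and a bounded part of $E$ is an essential lifeline.
\end{proof}

\section{A family of games and its invariant sets}\label{s5}

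Let $n\ge2$. We identify $\R^n$ with
\[
X=\{y=(y_0,\dots,y_n):y_0+\dots+y_n=0\}.
\]
In this section the subscripts $a,b$ denote coordinates. Let $e_a$ be the orthogonal projection of the $a$-th basis vector onto $X$, so that $\langle\xi,e_a\rangle=\xi_a$ for $\xi\in X$.

Fix $\theta\in[0,\theta_*]$, where $\theta_*=1/(n+1)$. In the game $\Gamma_\theta$ the first player either rests or names a pair $a<b$. The second player chooses a number $q_{ab}\in[\theta,1-\theta]$ for every pair, and
\[
f(\mathrm{rest},q)=0,\qquad f((a,b),q)=-q_{ab}e_a-(1-q_{ab})e_b .
\]
For a given $\xi$, one choice of $q$ is optimal against all $p$, so A2 holds. If $\xi_{(1)}\ge\xi_{(2)}$ are the two largest coordinates of $\xi$, the Hamiltonian is
\[
h_\theta(\xi)=-\max\{0,\ \theta\xi_{(1)}+(1-\theta)\xi_{(2)}\}.
\]
We write $F_\theta(p)$ for the velocity sets and put $\U_\theta=\{\xi\ne0:h_\theta(\xi)=0\}$. A vector $\xi\in\U_\theta$ has exactly one positive coordinate $\xi_a$. We call $a$ its \emph{type}. The other coordinates satisfy
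\begin{equation}\label{type}
\theta\xi_a+(1-\theta)\xi_b\le0,\qquad b\ne a .
\end{equation}
The cones $\U_\theta$ decrease with $\theta$, and $\U_{\theta_*}$ consists of the positive multiples of $e_0,\dots,e_n$.

\begin{definition}
A \emph{contact normal} of an open set $O\subset X$ is an outer normal to an open ball contained in $O$, taken at a boundary point that is not in $O$. The set $O$ is \emph{$\theta$-admissible} if all its contact normals lie in $\U_\theta$. A \emph{$\theta$-web} is a nonempty closed set with $\theta$-admissible complement. The components of the complement are its \emph{holes}.
\end{definition}

In this definition the ball can be replaced by the interior of any convex body with $C^2$ boundary. Components of admissible sets and disjoint unions of admissible sets are admissible. By~\eqref{viab}, a nonempty closed set is a $\theta$-web if and only if it is viable for every $F_\theta(p)$. Hence translates, positive dilates, finite unions and closed $\varepsilon$-neighbourhoods of webs are webs.

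For $c\in\R^{n+1}$ put $|c|=\sum c_a$ and
\[
T(c)=\{y\in X:y_a<c_a\ \ \forall a\}.
\]
This simplex is nonempty exactly when $|c|>0$. The residual set of a packing by such simplices is a $\theta_*$-web.

Let $N_\theta(\varepsilon)$ be the largest $N$ such that every $\theta$-web containing the origin has $N$ points in $B(0,1)$ with mutual distances greater than $\varepsilon$. Define
\[
\Phi(\theta)=\sup_{0<\varepsilon\le1}\frac{\ln N_\theta(\varepsilon)}{\ln(4/\varepsilon)},\qquad
\Psi(\theta)=\max\{\Phi(\theta),n-1\}.
\]
Both functions are nondecreasing. We first show that $\Phi$ gives a lower bound for dimensions, even in finite time and after a small perturbation.

\begin{lemma}\label{l:lower}
Let $\alpha<\Phi(\theta)$. There is $\eta>0$ with the following property. Let $S\subset X\times\R$ be closed, meet $\{t=0\}$, and be viable for every $F_\theta(p)^\eta\times\{1\}$. Then, for each $\tau>0$, the section $t=\tau$ of the closure of $S\cap\{t<\tau\}$ has dimension at least $\alpha$.
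\end{lemma}

\begin{proof}
Choose $\varepsilon$ and $N=N_\theta(\varepsilon)$ with $\ln N/\ln(4/\varepsilon)>\alpha$. We claim that the following holds for some positive integer $j$ and $\eta=j^{-2}$: if $S$ contains $(0,0)$, then its section $t=j$ has $N$ points in $B(0,1)$ with mutual distances greater than $\varepsilon$.

Otherwise take a counterexample $S_j\subset\{t\ge0\}$ for each $j$. A subsequence converges in the Kuratowski sense to a closed set $S_\infty$. By the Arzel\`a--Ascoli theorem, $S_\infty$ is viable for every $F_\theta(p)\times\{1\}$, and the closure of its projection onto $X$ is a $\theta$-web containing the origin. So the projection itself has $N$ points in $B(0,1)$ with mutual distances greater than $\varepsilon$. They are limits of projections of points of $S_j$ with bounded times. Using the control ``rest'', we move these points within $S_j$ to the section $t=j$, changing $y$ by at most $1/j$. For large $j$ this is a contradiction.

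Put $r=\varepsilon/4$ and $\lambda=\tau(1-r)/j$. Viability is preserved by translations and dilations of $X\times\R$. Starting from a point of $S\cap\{t=0\}$, we can therefore build a tree in $S$. A point of generation $k$ has $N$ children, whose time is larger by $j\lambda r^k$. In the space variable, they lie within $\lambda r^k$ of the parent and more than $\varepsilon\lambda r^k$ from each other.

All descendants of a child lie within $\lambda r^{k+1}/(1-r)\le\varepsilon\lambda r^k/3$ of it. So the limits of branches through different children are at least $\varepsilon\lambda r^k/3$ apart. All limits have $t=\tau$. The mass distribution principle, applied to the uniform measure on branches, shows that they form a set of dimension at least $\ln N/\ln(1/r)$.
\end{proof}

Taking $S=W\times\R$, we obtain
\begin{equation}\label{webdim}
\dim W\ge\Phi(\theta)\quad\text{for every $\theta$-web $W$.}
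\end{equation}
The converse estimate requires two facts about holes.

\begin{lemma}\label{l:holes}
Let $\theta>0$ and let $W$ be a $\theta$-web.
\begin{enumerate}
\item If $y\notin W$ and every point of $B(y,r)$ is within $\theta r/9$ of $W$, then the hole containing $y$ lies in $B(y,r)$.
\item If $\theta=\theta_*$, every bounded hole is a simplex $T(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_0=\{u\in\R^{n+1}:\sum u_a=-1,\ u_a<0\ \forall a\}$, so that $T(c)=c+|c|T_0$ for $|c|>0$. Let $E\subset T_0$ be an $n$-dimensional compact convex body with $C^2$ boundary. Suppose that
\begin{equation}\label{body}
\langle\xi,u\rangle+\xi_b<0\qquad(b\ne a)
\end{equation}
whenever a vector $\xi\in\U_\theta$ of type $a$ is an outer normal to $E$ at $u$. For a path $\gamma:[0,1]\to W^c$ and a closed interval $I\subset[0,1]$, put
\[
c_a(I)=\max_I\gamma_a,\qquad E(I)=c(I)+|c(I)|E.
\]
We claim that $E(I)$ misses $W$.

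If not, take a shortest $I$ for which $E(I)$ meets $W$, and write $c=c(I)$. Then $|c|>0$, since otherwise $E(I)$ is a point of the path. Each interior point of $E(I)$ lies in $E(I')$ for a slightly shorter interval $I'$, and hence is not in $W$. So at a point $w=c+|c|u$ of $W\cap E(I)$, the outer normal $\xi$ to $E(I)$ belongs to $\U_\theta$. Let $a$ be its type.

Shorten $I$ slightly to an interval $I'$ that still contains a maximum point of $\gamma_a$. Then $c(I')=c-v$, where $v\ge0$ is small and $v_a=0$. We have $w=c(I')+|c(I')|u'$ with
\[
u'-u=\frac{v+|v|u}{|c(I')|},\qquad
\langle\xi,v+|v|u\rangle=\sum_{b\ne a}v_b\bigl(\xi_b+\langle\xi,u\rangle\bigr).
\]
By~\eqref{body}, $\langle\xi,u'-u\rangle\le-\kappa\|u'-u\|$, with $\kappa>0$ independent of $I'$. Thus $u'\in E$ when $v$ is small. So $w\in E(I')$, which contradicts the choice of $I$.

1. Let $E$ be the ball of radius $\theta/3$ about the centre of $T_0$. Then $\langle\xi,u\rangle=\theta\|\xi\|/3$, while~\eqref{type} gives $\xi_b\le-\theta\xi_a\le-\theta\|\xi\|/2$. So~\eqref{body} holds. Suppose that a path in $W^c$ starts at $y$ and leaves $B(y,r)$. For some initial interval $I$, the simplex $T(c(I))$ has diameter $\sqrt2\,|c(I)|=r/2$. Its centre lies in $B(y,r)$. By the claim, the distance from this centre to $W$ exceeds $\theta r/(6\sqrt2)>\theta r/9$, a contradiction.

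2. For $\xi=e_a$, the left-hand side of~\eqref{body} equals $u_a<0$. So every smooth convex body $E\subset T_0$ is allowed, and $T(c(I))$ misses $W$. For a bounded hole $O$, put $c_a=\sup_Oy_a$. Using paths in $O$ that almost attain all these suprema, we see that $T(c)$ misses $W$. This simplex is connected and contains $O$, so it equals $O$.
\end{proof}

Fix the parallelepiped
\[
\Pi=\{y\in X:0<y_a-y_0<1,\ a=1,\dots,n\}.
\]
Its facet normals are $\pm(e_a-e_0)$, so it is $0$-admissible.

\begin{lemma}\label{l:strict}
Let $O$ be bounded and $\theta$-admissible, where either $0<\theta<\theta_*$, or $\theta=0$ and $O=\Pi$. For every compact set $K\subset O$ there are $\theta'>\theta$ and a $\theta'$-admissible set $O'$ with $K\subset O'\subset O$.
\end{lemma}

\begin{proof}
Let $\xi\in\U_\theta$ have type $a$, and put $\nu=\xi+\delta\xi_ae_a$ with $\delta>0$. By~\eqref{type},
\begin{equation}\label{gain}
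\theta\nu_a+(1-\theta)\nu_b\le-\delta(\theta_*-\theta)\xi_a,\qquad b\ne a.
\end{equation}
Thus $\nu\in\U_{\theta'}$ for some $\theta'>\theta$ independent of $\xi$. If $\theta=0$, it suffices to shrink $\Pi$ slightly and tilt its facets in this way with a small $\delta$.

Let $\theta>0$. Choose $R$ such that $R+y_a>0$ on $\overline O$ for all $a$, and put
\[
\psi_a^t(y)=y+t(R+y_a)e_a,\qquad
O'=\{y:\psi_a^t(y)\in O\ \text{ for all $a$ and all } t\in[0,\delta]\}.
\]
This is an open subset of $O$, and it contains $K$ if $\delta$ is small.

Let a ball $B\subset O'$ have outer normal $\nu$ at a point $y\notin O'$. Then $w=\psi_a^t(y)\notin O$ for some $a$ and $t$. The ellipsoid $\psi_a^t(B)$ lies in $O$, so its outer normal $\xi$ at $w$ belongs to $\U_\theta$. With a suitable normalization, $\nu=\xi+t\xi_ae_a$. By~\eqref{type}, $\xi_a\ne0$, and $\nu_a$ has the same sign as $\xi_a$.

For $t'\in[0,\delta]$ close to $t$, we have $w=\psi_a^{t'}(y+\lambda e_a)$, where $\lambda$ is small and has the sign of $t-t'$. The point $y+\lambda e_a$ is not in $B$. Therefore
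\[
(t-t')\nu_a\ge0.
\]
If $t=0$, then $w=y$ and we may take $a$ to be the type of $\nu$. This violates the last inequality. So $t>0$, which gives $\nu_a>0$, and then $t=\delta$. Thus $\xi$ has type $a$, and~\eqref{gain} applies.
\end{proof}

Next we glue webs together to fill $\Pi$ up to a prescribed scale.

\begin{lemma}\label{l:glue}
Let $\Psi(\theta)<\alpha<n$. For every $\varepsilon\in(0,1)$ there is a $\theta$-admissible set $O\subset\Pi$ such that
\[
\vol\{y\in\Pi:\dist(y,O^c)\le\varepsilon\}\le C\varepsilon^{n-\alpha},
\]
with $C$ independent of $\varepsilon$. For $\theta=0$ one can take $O=\Pi$.
\end{lemma}

\begin{proof}
The case $\theta=0$ follows from $\alpha>n-1$. Let $\theta>0$.

By Vitali's lemma, the set $\{y\in\Pi:\dist(y,\Pi^c)\ge\varepsilon\}$ has a finite cover by balls $B_i$, centred in it, with the following properties. The radius $r_i$ is one quarter of the distance from the centre to $\Pi^c$, and the concentric balls $\frac15B_i$ are disjoint. There are $O(2^{k(n-1)})$ radii comparable to $2^{-k}$, so $\sum r_i^\alpha\le C$. If $2B_i$ meets $2B_k$, then $r_i<3r_k$, and hence $2B_i\subset14B_k$.

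By the definition of $\Phi$ and scaling, there is a web containing the origin whose part in $B(0,16r_i)$ is covered by at most $(64r_i/\varepsilon)^\alpha$ closed balls of radius $\varepsilon$. Let $W_i$ be the union of its translates by the points of a $(\theta r_i/9)$-net in $2B_i$. The net can be chosen with cardinality bounded in terms of $n$ and $\theta$. So $W_i\cap14B_i$ is covered by $C(r_i/\varepsilon)^\alpha$ balls of radius $\varepsilon$.

Let $O_i$ be the union of the holes of $W_i$ that meet $B_i$. By Lemma~\ref{l:holes},
\[
B_i\setminus W_i\subset O_i\subset2B_i\subset\Pi.
\]
Define
\[
W_i^*=\bigcup\{W_k:2B_k\cap2B_i\ne\varnothing\},\qquad
O_i'=O_i\setminus\Bigl(W_i^*\cup\bigcup_{k<i}O_k\Bigr).
\]
A hole of the web $W_i^*$ that meets $O_i$ lies in $O_i$. If it also meets $O_k$, then $W_k\subset W_i^*$, and the hole lies in $O_k$. Hence $O_i'$ is a union of holes of $W_i^*$. The sets $O_i'$ are disjoint, so $O=\bigcup O_i'$ is admissible.

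Suppose that $y$ lies in some $B_l$ and in none of the sets $W_k\cap14B_k$. Then $y\in O_l$, and $y\in O_i'$ for the first $i$ such that $y\in O_i$. So the volume to be estimated is at most
\[
C\varepsilon+C\varepsilon^n\sum_i(r_i/\varepsilon)^\alpha\le C\varepsilon^{n-\alpha}.\qedhere
\]
\end{proof}

We call a web \emph{$\alpha$-thin} if it contains $\partial\Pi$, is periodic under the lattice generated by the edges of $\Pi$, and satisfies
\[
\vol\{y\in\Pi:\dist(y,W)<\varepsilon\}\le C\varepsilon^{n-\alpha}\quad\text{for all }\varepsilon>0.
\]
Such a web has bounded holes, and its bounded parts have upper box dimension at most $\alpha$.

\begin{lemma}\label{l:iterate}
Let $n-1<\alpha<n$. Let $O\subset\Pi$ be $\theta$-admissible, with $\vol\{y\in O:\dist(y,O^c)<\varepsilon\}\le C\varepsilon$ for all $\varepsilon>0$. Suppose that disjoint homothetic copies $\Pi_j\subset\Pi\setminus O$ of $\Pi$ cover almost all of $\Pi\setminus O$, and that their ratios satisfy $0<r_j\le1/2$ and $\sum r_j^\alpha<1$. Then there is an $\alpha$-thin $\theta$-web.
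\end{lemma}

\begin{proof}
Place a scaled copy of the whole configuration in each $\Pi_j$, repeat indefinitely, and extend periodically. All the copies of $O$ are disjoint, so the complement $W$ of their union is a web. The function $v(\varepsilon)=\vol\{y\in\Pi:\dist(y,W)<\varepsilon\}$ satisfies
\[
v(\varepsilon)\le C\varepsilon+\sum_jr_j^n\,v(\varepsilon/r_j).
\]
Choose $C'\ge\vol\Pi$ with $C+C'\sum r_j^\alpha\le C'$. The bound $v(\varepsilon)\le C'\varepsilon^{n-\alpha}$ holds for $\varepsilon\ge1$. By induction on $k$, it holds for $\varepsilon\ge2^{-k}$.
\end{proof}

\begin{proposition}\label{p:upper}
If $\Psi(\theta)<\alpha<n$, there is an $\alpha$-thin $\theta$-web. If $\theta<\theta_*$, it can be chosen to be a $\theta'$-web for some $\theta'>\theta$.
\end{proposition}

\begin{proof}
Fix $\beta\in(\Psi(\theta),\alpha)$ and a small $\varepsilon>0$. Take $O$ from Lemma~\ref{l:glue} with exponent $\beta$ and scale $3\varepsilon$. If $\theta<\theta_*$, apply Lemma~\ref{l:strict} with $K=\{y:\dist(y,O^c)\ge\varepsilon\}$ to obtain $O'$ and $\theta'$. If $\theta=\theta_*$, put $O'=O$ and $\theta'=\theta$. Let
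\[
\rho(y)=\dist(y,X\setminus O'),\qquad \Omega_t=\{y\in\Pi:\rho(y)<t\}.
\]
Then $\vol\Omega_{2\varepsilon}\le C\varepsilon^{n-\beta}$.

For $t\in(\varepsilon,2\varepsilon)$, take a Whitney decomposition of $\Omega_t$ into dyadic copies $\Pi_j$ of $\Pi$. Their ratios satisfy $r_j\le1/2$, and on $\Pi_j$ we have
\[
Cr_j\ge\dist(y,\Omega_t^c)\ge\min\{t-\rho(y),\ \dist(y,\Pi^c)\}.
\]
Therefore
\[
\sum_jr_j^\alpha\le C\int_{\Omega_t}(t-\rho)^{\alpha-n}dy+C\int_{\Omega_{2\varepsilon}}\dist(y,\Pi^c)^{\alpha-n}dy .
\]
Since $\alpha-n>-1$, the second integrand is integrable on $\Pi$, and the second term tends to zero with $\varepsilon$. By Fubini's theorem, the mean of the first term over $t\in(\varepsilon,2\varepsilon)$ is at most
\[
C\varepsilon^{\alpha-n}\vol\Omega_{2\varepsilon}\le C\varepsilon^{\alpha-\beta}.
\]
So for small $\varepsilon$ we have $\sum r_j^\alpha<1$ on a set of $t$ of positive measure. Choose such a $t$ at which the monotone function $t\mapsto\vol\Omega_t$ has a finite derivative. Then $\vol\{t\le\rho<t+\delta\}=O(\delta)$. The set $\{\rho>t\}$ is $\theta'$-admissible, and Lemma~\ref{l:iterate} applies to it.
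\end{proof}

\section{Construction of games with a prescribed critical dimension}\label{s6}

\begin{proposition}\label{p:cont}
Let $n\ge2$. The function $\Psi$ is continuous on $[0,\theta_*]$, with $\Psi(0)=n-1$ and $\Psi(\theta_*)=s_n$. Moreover,
\begin{equation}\label{sn}
n-\frac1n<n-\frac{\ln(1-n^{-2})}{\ln(1-n^{-1})}\le s_n<n,
\end{equation}
and $s_2=\log_23$.
\end{proposition}

\begin{proof}
Let $O$ be one simplex $T(c)\subset\Pi$, and take a Whitney decomposition of $\Pi\setminus\overline O$. Then $\sum r_j^n<1$, and $\sum r_j^\alpha<\infty$ for all $\alpha>n-1$. Hence $\sum r_j^\alpha<1$ for some $\alpha<n$, and Lemma~\ref{l:iterate} gives $s_n<n$. By~\eqref{webdim}, $\Phi(\theta_*)\le s_n$. In particular, $\Psi<n$.

Let $\Psi(\theta_*)<\alpha<n$, and take an $\alpha$-thin $\theta_*$-web. By Lemma~\ref{l:holes}, its holes are simplices $T(c)$, so $s_n\le\alpha$. We now bound $\alpha$ from below.

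For a hole $T(c)$ and a number $\ell>0$, use the coordinates $u_a=c_a-\ell-y_a$. Call $\{u_a>0\ \forall a\}$ the \emph{$\ell$-core} of the hole. Attach to it the $n+1$ sets
\[
E_a=\Bigl\{0<-u_a<(n+1)\ell,\quad u_b>\frac{-u_a}{n-1}\ \text{ for }b\ne a\Bigr\}.
\]
The section $u_a=-t$ of $E_a$ is congruent to the section $u_a=t/(n-1)$ of the core. So $\vol E_a$ is $n-1$ times the difference between the volumes of the $\ell$-core and the $\ell'$-core, where $\ell'=n\ell/(n-1)$.

All the cores and attached sets are pairwise disjoint. For one hole this follows from the signs of the coordinates. For two distinct holes $T(c)$ and $T(c')$, the simplex $T(\min(c,c'))$ is empty, and hence at every point
\[
\sum_a\min(u_a,u_a')\le-(n+1)\ell .
\]
At a common point of $E_a$ and $E_b'$, with $u_a=-t$ and $u_b'=-t'$, this sum would be at least $-\max(t,t')>-(n+1)\ell$. For $a=b$ this is clear. For $a\ne b$, two terms equal $-t$ and $-t'$, and each of the other $n-1$ terms is at least $\min(t,t')/(n-1)$. If one of the two sets is a core, at most one term is negative, and the same contradiction follows.

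Let $R(\ell)$ be the volume of the part of $\Pi$ outside the $\ell$-cores. By disjointness and periodicity,
\[
R(\ell)\ge(n^2-1)\bigl(R(\ell')-R(\ell)\bigr),\quad\text{that is,}\quad R(\ell)\ge(1-n^{-2})R(\ell').
\]
For large $\ell$ we have $R(\ell)=\vol\Pi$, while thinness gives $R(\ell)\le C\ell^{n-\alpha}$. Iterating the last inequality, we find
\[
n-\alpha\le\frac{\ln(1-n^{-2})}{\ln(1-n^{-1})}<\frac1n ,
\]
where the strict inequality is Bernoulli's. Let $\alpha$ decrease to $\Psi(\theta_*)$. We get $\Psi(\theta_*)>n-1$, and so $s_n\le\Psi(\theta_*)=\Phi(\theta_*)\le s_n$. This also proves~\eqref{sn}.

For $n=2$, the lower bound in~\eqref{sn} is $\log_23$. It is attained by tiling the plane with triangles of two orientations and using the Sierpi\'nski packing in each triangle of the wrong orientation. This recovers Eggleston's constant.

The hyperplane $\{y_0=y_1\}$ is a $0$-web, so $\Psi(0)=n-1$ by~\eqref{webdim}. The nondecreasing function $\Psi$ is right-continuous by Proposition~\ref{p:upper} and~\eqref{webdim}. For left continuity, let $\alpha<\Phi(\theta)$ and take $\eta$ from Lemma~\ref{l:lower}. If $\theta'$ is close to $\theta$, then $F_{\theta'}(p)\subset F_\theta(p)^\eta$ for all $p$. Hence every $\theta'$-web has dimension at least $\alpha$, and Proposition~\ref{p:upper} gives $\Psi(\theta')\ge\alpha$.
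\end{proof}

\begin{theorem}\label{th:main}
Let $n\ge2$ and put $\Sigma_n=\{0\}\cup[1,s_n]\cup\{n\}$.
\begin{enumerate}
\item For every game~\eqref{dyn} satisfying A1--A3, both $D$ and $D_{\rm flat}$ belong to $\Sigma_n$.
\item For every $\alpha\in\Sigma_n\setminus(\log_23,2)$, there is such a game with $D=D_{\rm flat}=\alpha$.
\end{enumerate}
In particular, for $n=2$ the set of critical dimensions is exactly $\{0\}\cup[1,\log_23]\cup\{2\}$.
\end{theorem}

\begin{proof}
The first statement follows from Proposition~\ref{p:bounds}. We prove the second in three steps.

Step 1. Let $\alpha\in(n-1,s_n]$. By Proposition~\ref{p:cont}, there is $\theta$ with $\Phi(\theta)=\Psi(\theta)=\alpha$. In the game $\Gamma_\theta$, Proposition~\ref{p:upper} and Lemma~\ref{l:hold} with $v=0$ give $D_{\rm flat}\le\alpha$.

Conversely, let $M_2$ be any essential lifeline. Choose $\bar x=(\bar y,\bar z)\in\mathcal B\setminus M_2$ and $\tau>0$ with $2m\tau<\dist(\bar x,M_2)$. By Theorem~\ref{th:alt}, the closed set
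\[
S=\{(y,t):0\le t\le\tau,\ \|y-\bar y\|\le(m-1)t,\ (y,\bar z-t)\in\mathcal B\}\cup\{t\ge\tau\}
\]
is viable for every $F_\theta(p)\times\{1\}$. By Lemma~\ref{l:lower}, the points of $\mathcal B$ at height $\bar z-\tau$ that are within $m\tau$ of $\bar x$ form a set of dimension at least $\alpha$. Applying Theorem~\ref{th:alt} with the control ``rest'', we see that every point of $\mathcal B$ has the same coordinate $y$ as some point of $M_2$. Thus the projection of $M_2$ onto $X$ has dimension at least $\alpha$, and $D\ge\alpha$.

Step 2. Take two games from Step~1, in spaces $X'$ and $X''$, with critical dimensions $\alpha'$ and $\alpha''$. Let them be played simultaneously, with separate controls and a common coordinate $z$. The Hamiltonian $h$ is the sum of the two Hamiltonians, and A2 holds. Lemma~\ref{l:hold} applies to a product of two thin webs. Since upper box dimension is subadditive under products, $D_{\rm flat}\le\alpha'+\alpha''$.

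For the lower bound, choose $\bar x$ and $\tau$ as in Step~1. First let the second component rest. Step~1 gives a set of points $y'$, of dimension at least $\alpha'$, such that $(y',\bar y'',\bar z-\tau)$ belongs to $\mathcal B$ and is within $m\tau$ of $\bar x$. From each of these points repeat the argument, with the first component at rest. Over each such $y'$, the section $z=\bar z-2\tau$ of $\mathcal B$ has a fibre of dimension at least $\alpha''$. By the slicing theorem, this section has dimension at least $\alpha'+\alpha''$. Letting both components rest, we obtain $D\ge\alpha'+\alpha''$.

Step 3. Adding frozen coordinates changes neither $D$ nor $D_{\rm flat}$. Indeed, by Theorem~\ref{th:alt}, a lifeline in the enlarged game is essential exactly when one of its sections, with the new coordinates fixed, is essential. So examples in lower dimensions may be used.

The integer $0$ is realized by $f=0$. An integer $k\in[1,n]$ is realized by $f=p$, with $P$ the unit ball of $\R^k$. Step~1 gives the intervals $(1,s_2]$ and $(n-1,s_n]$. Finally, let $3\le k\le n-1$. By~\eqref{sn}, $s_{k-1}+s_2>k$. Hence every number in $(k-1,k]$ is a sum of some $\alpha'\in(k-2,s_{k-1}]$ and $\alpha''\in(1,s_2]$. Step~2 realizes it with $k+1\le n$ space coordinates. These cases exhaust $\Sigma_n\setminus(\log_23,2)$.
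\end{proof}

By Proposition~\ref{p:bounds}, the inequalities $n-1<D<n$ can hold only in the borderline case where $Z_1$ is nonempty but has no interior. For flat lifelines, non-integer critical dimensions persist under perturbation. Below, games are compared through the uniform distance between their Hamiltonians $h$ on the unit sphere.

\begin{theorem}\label{th:open}
Let $n\ge2$ and $n-1<\alpha<s_n$. There is a nonempty open set of games~\eqref{dyn} satisfying A1--A3 in which
\[
D\le n-1<\alpha\le D_{\rm flat}\le s_n .
\]
In each of these games, for every $\beta>s_n$, some flat lifeline of dimension at most $\beta$ makes the value infinite on a nonempty open set.
\end{theorem}

\begin{proof}
Take $\eta$ from Lemma~\ref{l:lower} for $\theta_*$ and $\alpha$. Consider the games such that
\[
h<h_{\theta_*}+\eta\ \text{ on the unit sphere},\qquad \mu:=\min_ah(e_a)>0.
\]
This set is open. It contains the game obtained from $\Gamma_{\theta_*}$ by adding to $f$ a control of the second player ranging over the ball of radius $\eta/2$. Since $\sum e_a=0$, all these games have $Z_1=\varnothing$. Proposition~\ref{p:bounds} gives $D\le n-1$ and $D_{\rm flat}\le s_n$.

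Let $M_2\subset\{z=z_*\}$ be essential, let $(\bar y,\bar z)\in\mathcal B\setminus M_2$, and put $\tau=\bar z-z_*>0$. The set
\[
S=\{(y,t):(y,\bar z-t)\in\mathcal B\}\cup\{t\ge\tau\}
\]
is viable for every $F(p)\times\{1\}$. By~\eqref{viab}, its proximal normals $(\nu,\zeta)$ satisfy
\[
\zeta\le h(-\nu)\le h_{\theta_*}(-\nu)+\eta\|\nu\|.
\]
Using~\eqref{viab} again, we see that Lemma~\ref{l:lower} applies to $S$. The section $z=z_*$ of $\mathcal B$ is $M_2$, so $\dim M_2\ge\alpha$.

For the last statement we may assume that $\beta<n$. Take a $\beta$-thin $\theta_*$-web $W$, and replace each of its holes $T(c)$ by the polyhedron
\[
\{(y,z):y_a<c_a-\mu\max(z-1,0)\ \ \forall a\}.
\]
These polyhedra are disjoint, and $H\ge0$ on their outer facet normals $(e_a,0)$ and $(e_a,\mu)$. By Lemma~\ref{l:shift}, the second player can keep the state near the complement $A$ of their union. A point of $A^\varepsilon$ at height $1$ is within $C\varepsilon$ of $W\times\{1\}$. The holes have bounded sizes, so $A$ contains an upper half-space. Hence a sufficiently large compact part of $W\times\{1\}$ makes the value infinite on a ball in that half-space.
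\end{proof}

\section{Conclusion}

For games with dynamics~\eqref{dyn}, the critical dimension of a lifeline avoids the intervals $(0,1)$ and $(s_n,n)$, and both gaps are sharp. For $n=2$ we have found all its possible values. For $n\ge3$ we have not decided which numbers in $(\log_23,2)$ occur, and the packing constant $s_n$ is only estimated by~\eqref{sn}.

The proofs use the invariance of simple motions under translations and dilations. The corresponding problem for state-dependent dynamics is not treated here.

\end{document}
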